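\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\def\RR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\Etr{\mathcal{E}_{\mathrm{tr}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Invariant Representations under Squared Loss:\\
A Counterexample and a Short Proof of the Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant Risk Minimization (IRM) looks for a data representation on which one classifier is optimal in every training environment. The main theorem of \citet{khezeli} asserts that, in a linear Gaussian model with squared loss, such a representation discards all $d_e$ spurious features once there are more than $d_e$ non-degenerate environments. We show that this theorem is false as stated, so it has no proof at its stated strength. We replace its rank condition by a geometric one, which holds for almost all variances given $d_e+2$ environments, and derive the full conclusion in a few lines from the normal equations. The same computation yields a necessary and sufficient condition for the conclusion. The extra environment cannot be saved: with $d_e+1$ environments, the conclusion always fails when the invariant features have signal-to-noise ratio above one.
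\end{abstract}

\section{Introduction}
A predictor trained by Empirical Risk Minimization uses any correlation that lowers its training error, including correlations that disappear at test time. When the training data come from several environments, the differences between them can reveal which correlations are stable. \citet{arjovsky} build on this idea with Invariant Risk Minimization (IRM), which requires a single classifier to be optimal in all environments.

Several works examine when this requirement removes spurious features. \citet{rosenfeld} introduce a Gaussian model with $d_e$ spurious features and study it under logistic loss. \citet{kamath} exhibit failures of IRM with linear classifiers on two-bit data, and \citet{wald} give guarantees for classifiers calibrated on more than $2d_e$ environments. \citet{khezeli} propose the penalty IRMv2, and support it with a theorem on squared loss in the model of \citet{rosenfeld}. That theorem is the subject of this paper. A broader account of the area is given by \citet{thesis}.

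\subsection{Contributions}
We first show that Theorem~1 of \citet{khezeli} is false. There is a counterexample with two scalar features, for any number $n\ge2$ of environments (Proposition~\ref{prop:counter}). The hypotheses must therefore change, and what we prove is a corrected statement.

Our main result (Theorem~\ref{thm:main}) keeps the model, the loss and the conclusion, for linear representations of any dimension. Its proof consists of taking one inner product with the normal equation and completing a square. We then show that the correction is sharp. Theorem~\ref{thm:iff} determines exactly when the original conclusion holds, and Corollary~\ref{cor:sharp} shows that $d_e+1$ environments do not suffice. Finally, the original count of environments is restored if the classifier has an intercept and the labels are unbalanced (Proposition~\ref{prop:intercept}). We know of no earlier correction or second proof of the theorem.

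\subsection{Organization}
Section~\ref{sec:background} recalls invariant prediction and the earlier ideas that we use. Section~\ref{sec:results} describes the model and states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:gamma} locates the gap in the original argument.

\section{Background: Invariant Prediction}\label{sec:background}
Let $\Etr$ be a set of $n$ training environments, where environment $e$ supplies data $(X^e,Y^e)$. The risk of a predictor $f$ is $R_e(f)=\bE[(f(X^e)-Y^e)^2]$.

\subsection{Invariant Risk Minimization}
We use the linear case of the definition of \citet{arjovsky}.
\begin{definition}[Invariant Pair]
A matrix $\Phi$ and a vector $w$ form an \emph{invariant pair} if $w$ minimizes $\tilde w\mapsto R_e(\tilde w^\top\Phi)$ for every $e\in\Etr$.
\end{definition}
Linear IRM minimizes $\sum_e R_e(w^\top\Phi)$ over invariant pairs. By convexity, invariance is equivalent to the normal equations
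\begin{equation}\label{eq:normal}
\bE\big[\Phi X^e\,(Y^e-w^\top\Phi X^e)\big]=0,\qquad e\in\Etr .
\end{equation}
If the Gram matrix of $\Phi X^e$ is invertible, the minimizer $w_e^\star(\Phi)$ is unique, and invariance takes the form $w=w_e^\star(\Phi)$ used by \citet{khezeli}. Their penalty is the excess risk of $w$ over $w_e^\star(\Phi)$, so it vanishes on invariant pairs. Our guarantees do not require invertibility, and all our counterexamples satisfy it.

\subsection{The Orthogonality Condition}
Multiplying \eqref{eq:normal} by $w^\top$ gives one scalar equation per environment, which involves only the predictor $w^\top\Phi$. This is the orthogonality condition of \citet[Theorem~4]{arjovsky}, who observe that it describes an ellipsoid. \citet{kamath} solve it to find their spurious predictors, and it is also our starting point. Proving a guarantee under a general position condition, and then showing that the condition holds almost everywhere, follows \citet[Theorems~9 and~10]{arjovsky} and \citet[Theorem~1]{wald}.

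\section{Theoretical Results}\label{sec:results}
\subsection{Problem Setup}
The model is that of \citet{rosenfeld} and \citet{khezeli}. In each environment the label $Y=Y^e$ equals $1$ with probability $\eta$ and $-1$ otherwise, and
\begin{equation}\label{eq:model}
X^e=S\begin{bmatrix}Z_c\\ Z_e\end{bmatrix},\qquad
Z_c=\mu_cY+W_c\in\RR^{d_c},\qquad Z_e=\mu_eY+W_e\in\RR^{d_e}.
\end{equation}
Here $S$ is left invertible, and $Y$, $W_c\sim\mathcal N(0,\sigma_c^2I)$ and $W_e\sim\mathcal N(0,\sigma_e^2I)$ are independent, with $\sigma_c,\sigma_e>0$. The only parameters that vary with the environment are $\mu_e$ and $\sigma_e$. A linear representation has the form $\Phi X^e=AZ_c+BZ_e$, and every pair $(A,B)$ occurs because $S$ is left invertible.

\citet{khezeli} call the environments non-degenerate if, for each $e$, there are coefficients $\alpha_i^e$ such that
\begin{gather}
\mu_e=\sum_{i\ne e}\alpha_i^e\mu_i\quad\text{and}\quad\sum_{i\ne e}\alpha_i^e\ne1,\tag{N1}\label{N1}\\
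\Gamma_e:=\frac{M_e-\sum_{i\ne e}\alpha_i^eM_i}{1-\sum_{i\ne e}\alpha_i^e}\ \text{ has rank }d_e,
\quad\text{where } M_i:=\sigma_i^2I+\mu_i\mu_i^\top.\tag{N2}\label{N2}
\end{gather}
Their Theorem~1 asserts that $n>d_e$, \eqref{N1} and \eqref{N2} imply
\begin{equation}
\text{every invariant pair has } w=0 \text{ or } B=0.\tag{P}\label{P}
\end{equation}
The last line of their proof also uses that the means $\mu_e$ span $\RR^{d_e}$. We state this assumption explicitly.

\subsection{A Counterexample}
The assertion fails even when the means span.
\begin{proposition}\label{prop:counter}
Let $d_c=d_e=1$, $S=I$ and $\mu_c=\sigma_c=1$. Take $n\ge2$ distinct means $\mu_e\in[2,3]$, with variances $\sigma_e^2=3+3\mu_e-\mu_e^2$. Then \eqref{N1} and \eqref{N2} hold, but $\Phi X^e=Z_c+Z_e$ has $w_e^\star(\Phi)=1/5$ in every environment. The resulting predictor has risk at most $2/5$ in each of them, whereas every predictor $aZ_c$ has risk at least $1/2$.
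\end{proposition}
For instance, take $(\mu_e,\sigma_e^2)=(2,5)$ and $(3,3)$. The two least-squares coefficients are $3/15$ and $4/20$. By the risk comparison, both IRM and IRMv2 strictly prefer this spurious predictor to every linear predictor based on $Z_c$ alone.

\subsection{Invariant Representation under IRM}
In Proposition~\ref{prop:counter}, the points $(\mu_e,\sigma_e)$ lie on a circle centered at $(3/2,0)$. Circles of this kind are what a non-degeneracy condition has to exclude.
\begin{definition}[Common Circle]
A \emph{common circle} consists of a unit vector $u\in\RR^{d_e}$, a center $c\in\RR$ and a radius $r>0$ such that
\begin{equation}\label{eq:circle}
(u^\top\mu_e-c)^2+\sigma_e^2=r^2\qquad\text{for all }e\in\Etr .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Assume that \eqref{N1} holds and the means span $\RR^{d_e}$. If there is no common circle, then every invariant pair has $B=0$. If $n\ge d_e+2$, there is no common circle for Lebesgue-almost every choice of the variances $(\sigma_e^2)_{e\in\Etr}$.
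\end{theorem}

The original argument, adapted from \citet[Lemma~C.3]{rosenfeld}, computes $w_e^\star(\Phi)$ by the Sherman--Morrison formula and then combines vector equations across environments to reach $\Gamma_e$. The proof of Theorem~\ref{thm:main} needs neither step, and the alternative $w=0$ drops out of the conclusion.

The theorem also identifies the solution of linear IRM. When every invariant pair has $B=0$, every feasible predictor is some $a^\top Z_c$, with risk $(1-a^\top\mu_c)^2+\sigma_c^2\|a\|^2$. The unique minimizer is $a^\star:=\mu_c/(\sigma_c^2+\|\mu_c\|^2)$, and it is feasible with $\Phi X^e=Z_c$.

\subsection{The Role of the Number of Environments}
Running the proof backwards shows which circles produce spurious predictors. Call a common circle \emph{attainable} if
\begin{equation}\label{eq:attainable}
\frac{\|\mu_c\|^2}{\sigma_c^2}+\frac{c^2}{r^2}\ \ge\ 1,\qquad\text{with strict inequality when }c=0 .
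\end{equation}
\begin{theorem}\label{thm:iff}
Assume \eqref{N1} and $\mu_c\ne0$. Then \eqref{P} holds if and only if the means span $\RR^{d_e}$ and no common circle is attainable.
\end{theorem}
When $\|\mu_c\|>\sigma_c$, every circle is attainable, so the spanning and circle hypotheses of Theorem~\ref{thm:main} are both necessary. Its count of environments is then optimal as well.
\begin{corollary}\label{cor:sharp}
Assume \eqref{N1}, $n=d_e+1$ and $\|\mu_c\|>\sigma_c$. Then \eqref{P} fails for every choice of the variances.
\end{corollary}
Thus no replacement for \eqref{N2} can rescue the count $n>d_e$ in this regime. A change of classifier can.
\begin{proposition}\label{prop:intercept}
Assume that \eqref{N1} holds, the means span $\RR^{d_e}$, and $\eta\notin\{0,\frac12,1\}$. If one pair $(w,w_0)$ minimizes the risk of $w^\top\Phi X^e+w_0$ in every training environment, then $B=0$.
\end{proposition}
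The intercept forces the class-conditional means of the predictor to agree across environments. \citet{wang} and \citet{huh} impose such agreement directly, and obtain guarantees with $d_e+1$ environments for methods other than IRM.

\section{Conclusion}\label{sec:conclusion}
Under squared loss, an invariant linear predictor that uses spurious features places all training environments on one circle. This observation gives a short proof of a corrected form of the guarantee of \citet{khezeli}, and explains why the original form fails. The results concern exact invariance of population risks. They give no guarantee for finite samples or a finite penalty coefficient.

\begin{thebibliography}{11}
\bibitem[Arjovsky(2020)]{thesis}
M.~Arjovsky. \emph{Out of Distribution Generalization in Machine Learning}. PhD thesis, New York University, 2020. arXiv:2103.02667.

\bibitem[Arjovsky et~al.(2019)]{arjovsky}
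M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

\bibitem[Huh and Baidya(2022)]{huh}
D.~Huh and A.~Baidya. The missing invariance principle found -- the reciprocal twin of invariant risk minimization. In \emph{NeurIPS}, 2022. arXiv:2205.14546.

\bibitem[Kamath et~al.(2021)]{kamath}
P.~Kamath, A.~Tangella, D.~J. Sutherland, and N.~Srebro. Does invariant risk minimization capture invariance? In \emph{AISTATS}, 2021. arXiv:2101.01134.

\bibitem[Kaplan and Yorke(1979)]{kaplan}
J.~L. Kaplan and J.~A. Yorke. Nonassociative, real algebras and quadratic differential equations. \emph{Nonlinear Analysis}, 3(1):49--51, 1979.

\bibitem[Khezeli et~al.(2021)]{khezeli}
K.~Khezeli, A.~Blaas, F.~Soboczenski, N.~Chia, and J.~Kalantari. On invariance penalties for risk minimization. arXiv:2106.09777, 2021.

\bibitem[Lyubich(1977)]{lyubich}
Yu.~I. Lyubich. The nilpotency of the Engel commutative algebras of dimension $n\le4$ over $\RR$ (in Russian). \emph{Uspekhi Mat. Nauk}, 32(1):195--196, 1977.

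\bibitem[Lyubich and Tsukerman(2014)]{lt}
Yu.~Lyubich and A.~Tsukerman. Idempotents in nonassociative algebras and eigenvectors of quadratic operators. arXiv:1403.4623, 2014.

\bibitem[Rosenfeld et~al.(2021)]{rosenfeld}
E.~Rosenfeld, P.~Ravikumar, and A.~Risteski. The risks of invariant risk minimization. In \emph{ICLR}, 2021. arXiv:2010.05761.

\bibitem[Wald et~al.(2021)]{wald}
Y.~Wald, A.~Feder, D.~Greenfeld, and U.~Shalit. On calibration and out-of-domain generalization. In \emph{NeurIPS}, 2021. arXiv:2102.10395.

\bibitem[Wang et~al.(2022)]{wang}
H.~Wang, H.~Si, B.~Li, and H.~Zhao. Provable domain generalization via invariant-feature subspace recovery. arXiv:2201.12919, 2022.
\end{thebibliography}

\appendix
\section{Mathematical Proofs}\label{app:proofs}

\subsection{Proof of the Counterexample}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The variances lie in $[3,5]$. For each $e$, pick $j\ne e$, set $\alpha_j^e=\mu_e/\mu_j\ne1$, and set the other coefficients to zero. This gives \eqref{N1}. Since $M_i=3+3\mu_i$, any coefficients satisfying \eqref{N1} give $\Gamma_e=3$, so \eqref{N2} holds. Next,
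\[
\bE[(Z_c+Z_e)Y]=1+\mu_e,\qquad
\bE[(Z_c+Z_e)^2]=(1+\mu_e)^2+1+\sigma_e^2=5(1+\mu_e).
\]
Hence $w_e^\star(\Phi)=1/5$, with risk $1-(1+\mu_e)/5\le2/5$. The risk of $aZ_c$ is $(1-a)^2+a^2\ge1/2$.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given an invariant pair, put $a=A^\top w$, $b=B^\top w$ and $t_e=a^\top\mu_c+b^\top\mu_e$. The residual is $Y-w^\top\Phi X^e=(1-t_e)Y-a^\top W_c-b^\top W_e$, so \eqref{eq:normal} reads
\begin{equation}\label{eq:vector}
(1-t_e)(A\mu_c+B\mu_e)=\sigma_c^2Aa+\sigma_e^2Bb .
\end{equation}
Multiplying by $w^\top$ turns the left side into $(1-t_e)t_e$. Completing the square gives
\begin{equation}\label{eq:scalar}
\big(t_e-\tfrac12\big)^2+\sigma_e^2\|b\|^2=\tfrac14-\sigma_c^2\|a\|^2 .
\end{equation}

\emph{Step 1.} If $b\ne0$, dividing \eqref{eq:scalar} by $\|b\|^2$ gives a common circle, with $u=b/\|b\|$ and $c=(\frac12-a^\top\mu_c)/\|b\|$. Hence $b=0$.

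\emph{Step 2.} Now $t_e=a^\top\mu_c$ for all $e$. This number is not $1$, since otherwise \eqref{eq:scalar} would give $a=0$ and so $t_e=0$. By \eqref{eq:vector}, $B\mu_e$ is therefore the same vector $z$ for all $e$.

\emph{Step 3.} Applying $B$ to \eqref{N1} gives $z=(\sum_{i\ne e}\alpha_i^e)z$, so $z=0$. The means span, so $B=0$.

For the second statement, the variance vectors that admit a common circle lie in the image of the smooth map $(u,c,r)\mapsto\big(r^2-(u^\top\mu_e-c)^2\big)_{e\in\Etr}\in\RR^n$. Its domain is a manifold of dimension $(d_e-1)+2<n$, so its image has measure zero.
\end{proof}

\subsection{Proof of the Results on the Number of Environments}
We keep the notation $a,b,t_e$. Step~3 applies to any matrix in place of $B$, so under \eqref{N1} and spanning,
\begin{equation}\label{eq:affine}
\text{a matrix } L \text{ for which } L\mu_e \text{ does not depend on } e \text{ is zero.}
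\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Suppose that the means do not span, and let $u$ be a unit vector orthogonal to all of them. Then $u^\top Z_e$ is centered and independent of $(Z_c,Y)$. The representation $(Z_c,u^\top Z_e)$ with $w=(a^\star,0)\ne0$ satisfies \eqref{eq:normal} and violates \eqref{P}.

Now suppose that the means span. Steps~2 and~3 show that $b=0$ implies $B=0$, while $b\ne0$ implies $w\ne0$ and $B\ne0$. So \eqref{P} fails exactly when some invariant pair has $b\ne0$. This happens exactly when \eqref{eq:scalar} has a solution $(a,b)$ with $b\ne0$, common to all $e$. Indeed, for $A=a^\top$, $B=b^\top$ and $w=1$, equations \eqref{eq:vector} and \eqref{eq:scalar} are equivalent.

Write $b=\epsilon u$ with $\|u\|=1$ and $\epsilon\in\RR\setminus\{0\}$, and divide \eqref{eq:scalar} by $\epsilon^2$. We see that $(a,b)$ is a solution if and only if there is a common circle $(u,c,r)$ with
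\[
a^\top\mu_c+\epsilon c=\tfrac12,\qquad \sigma_c^2\|a\|^2+\epsilon^2r^2=\tfrac14 .
\]
Fix a circle, and put $x=2(\sigma_ca,\epsilon r)$ and $p=(\mu_c/\sigma_c,\,c/r)$ in $\RR^{d_c+1}$. The requirements on $(a,\epsilon)$ become
\[
p^\top x=1,\qquad\|x\|=1,\qquad x_{d_c+1}\ne0 .
\]
If $\|p\|<1$, there is no solution by the Cauchy--Schwarz inequality. If $\|p\|=1$, the only candidate is $x=p$, which works exactly when $c\ne0$. If $\|p\|>1$, the hyperplane $p^\top x=1$ meets the open unit ball, so it is the affine hull of its unit vectors. It misses the origin and thus differs from the hyperplane $x_{d_c+1}=0$, so a solution exists. These three cases together give \eqref{eq:attainable}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By Theorem~\ref{thm:iff}, we may assume that the means span, and it suffices to find a common circle. By \eqref{eq:affine}, the $d_e+1$ means lie in no affine hyperplane, so they form an affine basis. For each $u\in\RR^{d_e}$ there are therefore unique $q(u)\in\RR$ and $Q(u)\in\RR^{d_e}$ with
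\[
u^\top M_eu=q(u)+Q(u)^\top\mu_e\qquad\text{for all }e\in\Etr.
\]
They depend linearly on the left sides, so each coordinate of $Q$ is a quadratic form in $u$.

Every map $Q:\RR^m\to\RR^m$ whose coordinates are quadratic forms has a unit vector $u$ with $Q(u)\in\RR u$ \citep{lyubich,kaplan}. We recall Lyubich's argument, as reproduced by \citet{lt}. The case $m=1$ is trivial. If $m\ge2$ and there were no such $u$, then $Q/\|Q\|$ would be a self-map of the unit sphere that never sends $u$ to $-u$. It would be homotopic to the identity and have degree one. But it is an even map, so its degree is even.

Choose such a $u$ and write $Q(u)=2cu$. Then $\sigma_e^2+(u^\top\mu_e-c)^2=q(u)+c^2$ for all $e$, which is a common circle.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:intercept}]
Let $\bar y=\bE[Y]=2\eta-1$, so that $0<|\bar y|<1$. The normal equation for the intercept is $w_0=(1-t_e)\bar y$. Hence $t_e$ is a constant $t$, and \eqref{eq:affine} gives $b=0$. The normal equation for $w$ now reads
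\[
(1-t)(1-\bar y^2)(A\mu_c+B\mu_e)=\sigma_c^2Aa .
\]
If $t=1$, multiplying by $w^\top$ gives $a=0$ and so $t=0$, a contradiction. Thus $B\mu_e$ does not depend on $e$, and $B=0$ by \eqref{eq:affine}.
\end{proof}

\section{The Role of $\Gamma_e$}\label{app:gamma}
\subsection{The Argument of \citet{khezeli}}
Their appendix encodes the label as a one-hot vector, which does not affect our results. Since $\bE[\Phi X^e\mid Y]=Y(A\mu_c+B\mu_e)$, the optimal classifier for that encoding has columns $\eta\,w_e^\star(\Phi)$ and $-(1-\eta)w_e^\star(\Phi)$. It is invariant, or zero, exactly when $w_e^\star(\Phi)$ is.

Their proof reaches an equation $B\Gamma_eB^\top w=v$, where $v=(1-a^\top\mu_c)A\mu_c-\sigma_c^2Aa$. It then infers that both sides vanish, because $\Gamma_e$ has full rank and depends on the environment. This inference is invalid: in Proposition~\ref{prop:counter}, both sides equal $3/5$.

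In fact, $\Gamma_e$ need not depend on the environment. By its definition,
\begin{equation}\label{eq:bary}
\Gamma_e=\sum_i\lambda_iM_i\quad\text{for weights with}\quad\sum_i\lambda_i=1,\quad\sum_i\lambda_i\mu_i=0 .
\end{equation}
If $n=d_e+1$ and the means span, these weights are the barycentric coordinates of the origin. They are unique, so all the $\Gamma_e$ coincide.

\subsection{A Sufficient Condition in Terms of $\Gamma_e$}
The intended use of $\Gamma_e$ can be made rigorous. On a common circle, $u^\top M_iu=r^2-c^2+2c\,u^\top\mu_i$, so \eqref{eq:bary} gives $u^\top\Gamma_eu=r^2-c^2$ for every $e$. Consequently, if $\Gamma_e-\Gamma_{e'}$ is positive definite for some two environments, there is no common circle. For spanning means, Theorem~\ref{thm:main} thus shows that the original statement becomes true with this condition in place of \eqref{N2}.

\end{document}
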